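# Existence of Global Minima by Projection onto a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that many existence theorems of Frank-Wolfe type follow from the Weierstrass theorem and one geometric fact. Take finitely many lower semicontinuous quasi-convex functions on $\Re^n$. Suppose that, for every matrix $A$, each function attains its minimum subject to $Ax=b$ whenever this problem is feasible, at a point that stays bounded when $b$ does. Then there are arbitrarily large polytopes whose Euclidean projection increases none of the functions. The hypothesis is also necessary if the projection must preserve any prescribed finite set of hyperplanes. The conclusion extends to a class of nonconvex functions that is closed under sums, maxima and minima, and contains every cubic restricted to a polyhedral set on which it is bounded below. As a result, a program built from any number of such cubics and of quasi-convex polynomials on $\Re^n$ attains its value whenever that value is finite. For functions in the class we also obtain bounded minimizers of noncoercive vector-valued variational problems. For smooth members of the class on convex sets, we obtain a mountain pass theorem with no Palais-Smale condition and, for semialgebraic data, convergence of gradient projection with small stepsizes.

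**Key words.** Solution existence, Frank-Wolfe theorem, metric projection, nonexpansive retraction, cubic polynomials, quasi-convex functions.

## 1 Introduction

This paper concerns the problem

$$\begin{array}{rl} \text{minimize} & f_0(x) \\ \text{subject to} & f_i(x) \le 0, \ i = 1, ..., r, \end{array} \tag{P}$$

with proper lower semicontinuous (lsc) functions $f_i:\Re^n\to(-\infty,\infty]$ whose level sets may be unbounded.

A finite minimum value of (P) is known to be attained in several cases. Frank and Wolfe [12] treated quadratic functions on polyhedral sets, and Andronov, Belousov and Shironin [2] treated cubics. Convex and quasi-convex polynomial programs are covered in [8] and [6]. Luo and Zhang [17] allowed a nonconvex quadratic objective with linear constraints and one convex quadratic constraint. Lee, Li and Pham [15] recently replaced that constraint by a convex polynomial one. Martínez-Legaz, Noll and Sosa [18] characterized the convex sets on which quasi-convex polynomials attain their finite infima. General theories based on asymptotic directions are developed in [4], [9], and by Tseng and Ozdaglar [21], whose work is our starting point.

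The argument in [21] takes one minimizing sequence and pulls its distant points back along a limiting direction. We ask whether the whole space can be pulled back at once, by one map that serves all the functions. Specifically, we seek a compact convex set $K$ whose Euclidean projection $P_K$ satisfies

$$f_i(P_Kx)\le f_i(x)\qquad \forall\, x\in\Re^n,\quad i=0,1,...,r. \tag{1}$$

Given (1), we may add the constraint $x\in K$ to (P), and existence is immediate. But (1) says much more. The same $K$ works for all right-hand sides and all monotone combinations of the $f_i$. Since $P_K$ is nonexpansive, it can also be applied to a configuration of points, to a path, or to a Sobolev function.

Such a $K$ is not easy to find even when the $f_i$ are indicator functions of hyperplanes. In that case (1) implies the theorem of Aharoni, Duchet and Wajnryb [1] that successive projections onto finitely many hyperplanes stay bounded. That theorem was extended to affine sets by Meshulam [19], using induction on the dimension, and to polyhedral sets by Bauschke and Tung [7]. These results, the perceptron cycling theorem [10], and the invariant polytopes for greedy dynamics in [13] are the closest precedents for (1) that we know. They concern polyhedral data.

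In this paper we determine when (1) can be achieved, compatibly with linear constraints, for quasi-convex functions. We also achieve it for a large nonconvex class.

- In Sec. 2 we define *bounded lifts*. For an lsc function, this means that it has locally bounded minimizers under linear equality constraints.
- In Sec. 3 we prove the main result. A family of closed convex sets, possibly infinite, has bounded lifts if and only if, after any finitely many hyperplanes are added, the projection onto some polytope maps each set into itself. Hence (1) holds whenever the level sets of each $f_i$ are unions of members of such a family. We call these functions *liftable*.
- In Sec. 4 we show that $\max\{f,\gamma\}$ is liftable for real-valued quasi-convex $f$ satisfying a recede-or-retract alternative modeled on [21]. This includes all quasi-convex polynomials on $\Re^n$.
- In Sec. 5 we show that a cubic restricted to a polyhedral set on which it is bounded below is liftable. This gives an existence theorem with any number of such nonconvex constraints alongside quasi-convex polynomial ones. It also answers the question on cubics in [21, Sec. 6].
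- In Sec. 6 we apply (1) to variational problems, mountain passes and gradient projection.

Our results do not contain all earlier ones. The nonconvex quadratic objectives in [15] and [17] need only be bounded below on the feasible set. The nonconvex functions $h(Ax)+b^Tx+c$ of [21] are not covered here in general. We give no bound on the size of $K$.

We write $B$ for the closed Euclidean unit ball, $\delta_S$ for the indicator function of $S$, and $\mathrm{lev}_f(\gamma)=\{x\mid f(x)\le\gamma\}$ for $\gamma\in\Re$. For a closed convex set $C$, $N_C(x)$ is the normal cone and $C_\infty$ the recession cone. A *cubic* is a polynomial of degree at most 3. We use Hoffman's bound [14]: for each matrix $G$ there is $\kappa$ such that

$$\mathrm{dist}(x,\{y\mid Gy\le b\})\le\kappa\,\|(Gx-b)_+\|$$

for all $x$ and all $b$ for which the set is nonempty.

## 2 Bounded Lifts and Liftable Functions

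**Definition 1** A family $\mathcal C$ of subsets of $\Re^n$ has *bounded lifts* if, for every subspace $L$ and every $\sigma\ge0$, there exists $\rho$ such that

$$C\in\mathcal C,\quad x\in C,\quad \mathrm{dist}(x,L)\le\sigma\qquad\Rightarrow\qquad C\cap(x+L)\cap\rho B\ne\emptyset .$$

A set has bounded lifts if the family consisting of that set does. A function has bounded lifts if the family of its level sets does.

This is a uniform form of the property known elsewhere as compact covering or inner semicompactness. Taking $L=\ker A$, we see that an lsc function $f$ has bounded lifts exactly when the following holds. For every $A$ and $\sigma$ there is $\rho$ such that the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax=b$$

has a global minimum in $\rho B$ whenever $\|b\|\le\sigma$ and $b\in A(\mathrm{dom} f)$.

**Definition 2** A function $f:\Re^n\to(-\infty,\infty]$ is *liftable* if there is a family $\mathcal C$ of closed convex sets with bounded lifts such that every level set of $f$ is a union of members of $\mathcal C$.

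A liftable function has bounded lifts. For lsc quasi-convex functions the converse holds, since the level sets themselves can serve as $\mathcal C$.

**Definition 3** A nonempty compact convex set $K$ *truncates* a family $\mathcal C$ if $P_K(C)\subseteq C$ for all $C\in\mathcal C$.

The first example below shows that bounded lifts is a stronger property than closedness of all linear images, which is the condition in [18]. The second shows why Definition 2 asks for convex pieces.

**Example 1** Let $\Theta=\{u\in\Re^2\mid u_1^2\le u_2\le1\}$ and

$$C=\{(u,t)\mid u\in\Theta,\ t\ge u_1^4/u_2^3\},$$

with $0/0=0$. This set is closed and convex, and its recession cone is spanned by $d=(0,0,1)$. Every linear image $AC$ is closed. This follows from [20, Thm. 9.1] if $Ad\neq0$, and from compactness of $\Theta$ if $Ad=0$. However, points of $C$ above $u=(s,s^2)$, $0<s\le1$, have $t\ge s^{-2}$. So $C$ does not have bounded lifts.

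**Example 2** Let $S_j=\{x\in\Re^2\mid x_2=x_1^2+j\}$, $j=0,1$. Every strip meets these parabolas in a bounded set, so $\{S_0,S_1\}$ has bounded lifts. They are disjoint, but the distance between them is 0. A nonexpansive map with bounded range that sent each into itself would produce a common point. So no such map exists.

**Lemma 1** Let $\mathcal C$ be a family of closed convex sets with bounded lifts.

(a) For each $a\ge0$, the family $\{C+v\mid C\in\mathcal C,\ v\in aB\}$ has bounded lifts. So does the union of $\mathcal C$ with another family that has bounded lifts.

(b) Let $M$ be a subspace and $\pi=P_{M^\perp}$. The sets $\pi C$, $C\in\mathcal C$, are closed and form a family with bounded lifts in $M^\perp$.

(c) Fix matrices $E,G$ and $\tau\ge0$. The polyhedral sets $\{E\eta\mid G\eta\le b\}$, where $b$ ranges over the vectors with all entries at least $-\tau$, form a family with bounded lifts. In particular, every polyhedral set has bounded lifts.

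**Proof.** (a) If $\rho$ works for $\mathcal C$, $L$ and $\sigma+a$, then $\rho+a$ works for the translates, $L$ and $\sigma$. For a union, take the larger $\rho$.

(b) A convergent sequence in $\pi C$ is the image of a bounded sequence in $C$, so $\pi C$ is closed. For a subspace $L\subseteq M^\perp$ we have $\mathrm{dist}(\pi x,L)=\mathrm{dist}(x,L+M)$. Apply Definition 1 to $L+M$ and project.

(c) Let $x=E\eta$ with $G\eta\le b$ and $\mathrm{dist}(x,L)\le\sigma$. The system $G\eta'\le b$, $P_{L^\perp}E\eta'=P_{L^\perp}x$ is solvable. Its residual at $\eta'=0$ is bounded in terms of $\tau$ and $\sigma$. By Hoffman's bound it has a solution whose norm is bounded independently of $b$ and $x$. ■

## 3 Main Result

**Proposition 1 (Truncation by a Polytope)** For a family $\mathcal C$ of closed convex sets in $\Re^n$, the following are equivalent.

(a) $\mathcal C$ has bounded lifts.

(b) For every finite family $\mathcal H$ of hyperplanes, some polytope truncates $\mathcal C\cup\mathcal H$.

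(c) For every finite family $\mathcal H$ of hyperplanes, there is a nonexpansive map $T:\Re^n\to\Re^n$ with bounded range such that $T(C)\subseteq C$ for all $C\in\mathcal C\cup\mathcal H$.

The main step is (a) $\Rightarrow$ (b). By induction on the dimension, we solve the problem modulo each direction $d$. Each such solution tells us how to flatten a large ball near the directions $\pm d$, and finitely many flattenings replace its entire boundary. We need two lemmas. The first is a test for truncation at the boundary of $K$.

**Lemma 2** Let $K$ and $C$ be closed convex sets with $C\cap\mathrm{int}K\neq\emptyset$. Suppose that $\nu^Tw\ge0$ whenever $x\in C\cap K$, $\nu\in N_C(x)$ and $w\in N_K(x)$. Then $P_K(C)\subseteq C$.

**Proof.** Let $y\in C$ and $x=P_{K\cap C}\,y$. By [20, Cor. 23.8.1], $y-x=w+\nu$ with $w\in N_K(x)$ and $\nu\in N_C(x)$. Since $y\in C$,

$$0\ge\nu^T(y-x)=\nu^Tw+\|\nu\|^2\ge\|\nu\|^2 .$$

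Hence $y-x\in N_K(x)$, so $P_Ky=x\in C$. ■

We will use the following elementary fact. If $Q$ is closed and convex and $s\ge0$, then $P_{Q+sB}\,x$ is the point of the segment $[P_Qx,x]$ at distance $\min\{s,\mathrm{dist}(x,Q)\}$ from $P_Qx$. In particular, if $Q$ truncates a family of convex sets, then so does $Q+sB$.

**Lemma 3** Let $\mathcal C$ be a family of closed convex sets with bounded lifts. Let $\|d\|=1$ and $\pi=P_{d^\perp}$, and suppose that some subset of $d^\perp$ truncates $\{\pi C\mid C\in\mathcal C\}$. Then there exist $\rho\ge1$ and a compact convex set $Q$ with $B\cap d^\perp\subseteq Q\subseteq d^\perp$ such that the following holds. If $y\in C\in\mathcal C$ and

$$|d^Ty|>\rho\,\max\{1,\mathrm{dist}(\pi y,Q)\}, \tag{2}$$

then $\nu^T(y-P_Qy)\ge0$ for all $\nu\in N_C(y)$.

**Proof.** Let $Q_0\subseteq d^\perp$ truncate the sets $\pi C$. After adding a ball of $d^\perp$, we may assume $0\in Q_0$. Put $Q=Q_0+(B\cap d^\perp)$. Take $\rho\ge1$ from Definition 1 with $L=\Re d$ and $\sigma=1+\max_{z\in Q}\|z\|$.

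Let $y\in C$ satisfy (2), and let $\nu\in N_C(y)$. Put

$$t=d^Ty,\qquad z=P_Qy=P_Q(\pi y),\qquad p=\|\pi y-z\| .$$

Replacing $d$ by $-d$ if necessary, we have $t>\rho$ and $t>\rho p$.

If $p=0$, then $y=z+td$, and $z+sd\in C$ for some $|s|\le\rho$. Thus $(t-s)\nu^Td\ge0$, which gives $\nu^T(y-z)\ge0$.

Suppose $p>0$, and write $\pi y=z+pe$ with $\|e\|=1$. Then $z-e=P_{Q_0}(\pi y)\in\pi C$. By convexity, $z+\tau e\in\pi C$ for $-1\le\tau\le p$. For each $\tau\in\{-1,\min\{p,1\}\}$, the choice of $\rho$ gives $s_\tau$ with

$$z+\tau e+s_\tau d\in C,\qquad |s_\tau|\le\rho .$$

Subtract this point from $y=z+pe+td$, take the inner product with $\nu$, and divide by $t-s_\tau>0$. We obtain

$$m_\tau\,\nu^Te+\nu^Td\ge0,\qquad\text{where}\quad m_\tau=\frac{p-\tau}{t-s_\tau}. \tag{3}$$

Since $t>\rho p$,

$$m_{\min\{p,1\}}\le\frac{\max\{p-1,0\}}{t-\rho}\le\frac pt\le\frac{p+1}{t+\rho}\le m_{-1}.$$

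A convex combination of the two inequalities (3) therefore gives $(p/t)\,\nu^Te+\nu^Td\ge0$. Multiplying by $t$ yields $\nu^T(y-z)\ge0$. ■

**Proof of Prop. 1.** (a) $\Rightarrow$ (b). By Lemma 1, $\mathcal C\cup\mathcal H$ has bounded lifts, so it suffices to find a polytope that truncates $\mathcal C$. We may assume that all members of $\mathcal C$ are nonempty.

*Step 1: some compact convex set truncates $\mathcal C$.* We use induction on $n$, the case $n=0$ being trivial. By Lemma 1(b) and the induction hypothesis, Lemma 3 applies to every unit vector $d$. It gives a set $Q_d$ and a number $\rho_d\ge1$. Let

$$h_d(w)=\max_{z\in Q_d}w^Tz,\qquad \epsilon_d=\frac1{2\rho_d}.$$

Since $B\cap d^\perp\subseteq Q_d\subseteq d^\perp$, we have

$$h_d(d)=0,\qquad h_d(w)\ge\|P_{d^\perp}w\|\quad\forall\,w. \tag{4}$$

So the open sets $\{w\mid h_d(w)<\epsilon_d\}$ cover the unit sphere. Choose a finite subcover, indexed by $d_1,...,d_m$, and write $Q_j,\rho_j,h_j,\epsilon_j$ for the corresponding objects. By Definition 1 with $L=\Re^n$, some ball $\rho_0B$ meets every $C\in\mathcal C$. Fix $R\ge1+2\max\{\rho_0,\rho_1,...,\rho_m\}$ and define

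$$K_j=Q_j+(R-\epsilon_j)B,\qquad K=\bigcap_{j=1}^mK_j .$$

Then $K\supseteq(R-\frac12)B$, so $\mathrm{int}K$ meets every $C\in\mathcal C$. Moreover,

$$\|y\|<R\qquad\forall\,y\in K. \tag{5}$$

Indeed, for $y\ne0$ let $w=y/\|y\|$ and choose $j$ with $h_j(w)<\epsilon_j$. Then $\|y\|=w^Ty\le h_j(w)+R-\epsilon_j<R$.

Now let $C\in\mathcal C$, and let $y\in C\cap K$ lie on the boundary of $K_j$. Write

$$y=z+(R-\epsilon_j)w,\qquad z=P_{Q_j}y,\qquad\|w\|=1 .$$

Then $N_{K_j}(y)$ is the ray spanned by $w$, and $w^Tz=h_j(w)$. By (5),

$$R>w^Ty=h_j(w)+R-\epsilon_j .$$

By (4), it follows that $\|P_{d_j^\perp}w\|<\epsilon_j\le\frac12$, and so $|d_j^Tw|>\frac12$. Consequently,

$$|d_j^Ty|>\frac{R-\epsilon_j}2\ge\rho_j,\qquad \rho_j\,\mathrm{dist}(P_{d_j^\perp}y,\,Q_j)=\rho_j(R-\epsilon_j)\|P_{d_j^\perp}w\|<\frac{R-\epsilon_j}2 .$$

Thus (2) holds, and Lemma 3 gives $\nu^Tw\ge0$ for all $\nu\in N_C(y)$. The sets $K_j$ have a common interior point, so $N_K(y)=\sum_jN_{K_j}(y)$. By Lemma 2, $K$ truncates $\mathcal C$.

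*Step 2: passing to a polytope.* By Step 1 and Lemma 1(a), there is a compact convex set $K$ that truncates all the sets $C+v$ with $C\in\mathcal C$ and $v\in B$. For a unit vector $w$, let $h(w)=\max_{x\in K}w^Tx$, and let $F_w$ be the set of maximizers. We claim that

$$y\in C\in\mathcal C,\quad\mathrm{dist}(y,F_w+w)\le1\qquad\Rightarrow\qquad y-w\in C. \tag{6}$$

To see this, write $y=x+w+v$ with $x\in F_w$ and $v\in B$. Then $x+w\in C-v$, so $x=P_K(x+w)\in C-v$, which is (6).

The maximizers of $w^Ty$ over $K+B$ form the set $F_w+w$. By compactness, there is a number $b_w$ with $h(w)<b_w<h(w)+1$ such that every $y\in K+B$ with $w^Ty\ge b_w$ lies within distance 1 of $F_w+w$. The open halfspaces $\{y\mid w^Ty>b_w\}$ cover the boundary of $K+B$. Choose a finite subcover, indexed by a set $W$, and let

$$K'=\{y\mid w^Ty\le b_w\ \ \forall\,w\in W\}.$$

This convex set contains $K$ in its interior and misses the boundary of $K+B$. So it is a polytope contained in $K+B$. Its interior meets each $C\in\mathcal C$, because $P_K(C)\subseteq C\cap K$.

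If $y\in C\cap K'$ and the inequality indexed by $w$ is active at $y$, then (6) gives $y-w\in C$. Hence $\nu^Tw\ge0$ for all $\nu\in N_C(y)$. The active vectors $w$ generate $N_{K'}(y)$, so Lemma 2 shows that $K'$ truncates $\mathcal C$.

(b) $\Rightarrow$ (c). Let $T$ be the projection onto the polytope.

(c) $\Rightarrow$ (a). Fix $L$ and $\sigma$, and let $a_1,...,a_k$ be an orthonormal basis of $L^\perp$. Take $T$ from (c) for the hyperplanes $\{x\mid a_j^Tx=\pm\sigma\}$. Since $T$ is nonexpansive and preserves these hyperplanes, it does not increase the distance to any of them. If $\mathrm{dist}(x,L)\le\sigma$, then $|a_j^Tx|\le\sigma$, and so

$$\sigma-a_j^TT(x)\le\sigma-a_j^Tx,\qquad \sigma+a_j^TT(x)\le\sigma+a_j^Tx .$$

Hence $T(x)\in x+L$. Also $T(x)\in C$ whenever $x\in C\in\mathcal C$. So Definition 1 holds with $\rho=\sup_x\|T(x)\|$. ■

We now pass from convex sets to functions that need not be convex.

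**Proposition 2 (Existence of Global Minima of (P))** Let $f_0,f_1,...,f_r$ be liftable, and let $a\ge0$.

(a) There is a polytope $K\supseteq aB$ such that, for all $i$, all $x\in\Re^n$ and all $v\in aB$, the function $f_i$ is nonincreasing along the segment from $x$ to $P_{K+v}\,x$. In particular, (1) holds.

(b) If the $f_i$ are lsc and (P) has a feasible point in $\mathrm{dom}f_0$, then (P) has a global minimum in $K$.

(c) If $\Phi:(-\infty,\infty]^{r+1}\to(-\infty,\infty]$ is nondecreasing in each argument, then $\Phi(f_0,...,f_r)$ is liftable.

**Proof.** Let $\mathcal C$ consist of the sets given by Definition 2 for $f_0,...,f_r$, the set $\Re^n$, and the singletons $\{x\}$ with $x\in aB$. This family has bounded lifts.

(a) By Lemma 1(a) and Prop. 1, some polytope $K$ truncates all the sets $C-v$ with $C\in\mathcal C$ and $v\in aB$. Equivalently, each $K+v$ truncates $\mathcal C$. The singletons force $K\supseteq aB$.

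Let $z=P_{K+v}\,x$, and let $x'\in[x,z]$ satisfy $f_i(x')<\infty$. Choose $C\in\mathcal C$ with $x'\in C\subseteq\mathrm{lev}_{f_i}(f_i(x'))$. Then $z=P_{K+v}\,x'\in C$. So $f_i\le f_i(x')$ on $[x',z]$.

(b) By (1), $P_K$ maps feasible points to feasible points without increasing $f_0$. The Weierstrass theorem applies to the feasible points in $K$.

(c) A polytope that truncates $\mathcal C$ also truncates the family $\mathcal C'$ of all intersections of members of $\mathcal C$. By Prop. 1, used in both directions, $\mathcal C'$ has bounded lifts. Given $x$, choose for each $i$ a set $C_i\in\mathcal C$ containing $x$ on which $f_i\le f_i(x)$. On $\bigcap_iC_i\in\mathcal C'$, the function $\Phi(f_0,...,f_r)$ is at most its value at $x$. ■

We add some remarks on these results.

1. Apply Prop. 1 to level sets. It follows that an lsc quasi-convex $f$ has bounded lifts if and only if, for every finite set of hyperplanes, there is a polytope $K$ such that $P_K$ preserves those hyperplanes and $f\circ P_K\le f$. Thus the hypothesis of Prop. 2 cannot be weakened for quasi-convex functions if linear equality constraints are to be allowed.

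2. A proper lsc liftable function is bounded below. In (P) we may replace each constraint function by $\max\{f_i,0\}$. If the minimum value $\gamma$ is finite, we may also replace $f_0$ by $\max\{f_0,\gamma\}$. Only the new functions need to be liftable.

3. By Prop. 2(c), finite sums, maxima and minima of liftable functions are liftable, as are products of nonnegative real-valued ones. So is the indicator function of any level set. Finite intersections of closed convex sets with bounded lifts have bounded lifts.

4. Let $f$ be proper with $f\circ P_K\le f$. Suppose $x\in K$, $\alpha>0$, and $y$ minimizes $f+\|\cdot-x\|^2/(2\alpha)$. Then $y\in K$, because
$$\|P_Ky-x\|^2\le\|y-x\|^2-\|y-P_Ky\|^2 .$$
For convex $f$, this link between (1) and invariance is classical [11]. For indicator functions of polyhedral sets it recovers the boundedness theorems of [1], [7], [19] in $\Re^n$ with relaxation parameters in $[0,1]$. The results of [7], [19] also allow over-relaxation.

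## 4 Quasi-Convex Functions

The following assumption is a version, at all levels, of the alternative between receding and retracting in [21, Assumption 1].

**Assumption 1** The function $f:\Re^n\to\Re$ is lsc and quasi-convex, and $\gamma\in\Re$. Whenever $\|x^k\|\to\infty$, $x^k/\|x^k\|\to d$ and $\sup_kf(x^k)<\infty$,

either (i) for each $x\in\Re^n$, we have $f(x+td)\le\gamma$ for all large $t$,

or (ii) $f(x^k-d)\le\max\{f(x^k),\gamma\}$ for infinitely many $k$.

The next proof uses the least-norm argument of [17] and [21].

**Lemma 4** Under Assumption 1, $F=\max\{f,\gamma\}$ is liftable.

**Proof.** Since $F$ is lsc and quasi-convex, it suffices to show that it has bounded lifts. Suppose this fails for some $L$ and $\sigma$. Then there are points $x^k$ with $\mathrm{dist}(x^k,L)\le\sigma$ and $\|x^k\|\to\infty$ such that $x^k$ has least norm in $(x^k+L)\cap\mathrm{lev}_F(F(x^k))$. We may assume $x^k/\|x^k\|\to d$, and then $d\in L$.

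Let $u^k=P_{L^\perp}x^k$, and let $\Delta$ be a polytope containing $\sigma B$. For large $k$, the least-norm property gives $F(x^k)<F(u^k)$. By quasi-convexity, $F(u^k)$ is at most the largest value of $F$ at a vertex of $\Delta$. So Assumption 1 applies to $\{x^k\}$.

In case (i), there is $t$ such that $f\le\gamma$ at all vertices of $\Delta+td$, and hence on all of $\Delta+td$. The points $u^k+td\in x^k+L$ are then bounded and satisfy $F(u^k+td)=\gamma\le F(x^k)$. This contradicts the least-norm property.

In case (ii), we have $x^k-d\in x^k+L$ and $F(x^k-d)\le F(x^k)$ for infinitely many $k$. Since $d^Tx^k\to\infty$, also $\|x^k-d\|<\|x^k\|$ for large $k$. This is again a contradiction. ■

For example, let $f(x)=h(Ax)+b^Tx+c$, where $h$ is convex and real-valued and $h(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Each direction $d$ in Assumption 1 satisfies $Ad=0$ and $b^Td\le0$; see [21, Lemma 4]. So Assumption 1 holds for every $\gamma$.

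**Lemma 5** A polynomial $f$ that is quasi-convex on $\Re^n$ satisfies Assumption 1 for every $\gamma$.

**Proof.** Let $d$ be as in Assumption 1. It is a recession direction of the closed convex set $\mathrm{lev}_f(\beta)$ for all large $\beta$. So each polynomial $t\mapsto f(x+td)$ is bounded above on $[0,\infty)$, and is therefore constant or tends to $-\infty$. If it tends to $-\infty$ for every $x$, then (i) holds.

Otherwise $f$ is constant on some line with direction $d$. Then $-d$ is also a recession direction of all sufficiently high level sets, so $f$ is bounded above on every parallel line. A nonconstant polynomial that is bounded above on a line tends to $-\infty$ at both ends, which quasi-convexity excludes. Thus $f$ is constant on all these lines, and (ii) holds. ■

We can also treat a polynomial that is quasi-convex only on the feasible set. The use of directions of constancy below follows [18, Thm. 1].

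**Lemma 6** Let $D$ be a nonempty closed convex set with bounded lifts. Let $g$ be a polynomial that is quasi-convex and bounded below on $D$. Then $g+\delta_D$ is liftable.

**Proof.** Again it suffices to verify bounded lifts. Fix $L$ and $\sigma$, and take $\rho$ from Definition 1 for $D$, large enough that $D\cap\rho B\neq\emptyset$. Choose $\beta>\max_{D\cap\rho B}g$, and let $S=\{x\in D\mid g(x)\le\beta\}$. Let $M$ be the subspace of all $d$ parallel to $\mathrm{aff}D$ such that $g(x+td)=g(x)$ for all $x\in\mathrm{aff}D$ and $t\in\Re$.

By Lemma 1(b), $D+M$ is closed. Hence the convex set

$$S+M=\{x\in D+M\mid g(x)\le\beta\}$$

is closed, and $g$ is bounded on it. If $d$ is a recession direction of $S+M$, then $t\mapsto g(x+td)$ is constant for each $x\in S$. Since $S$ has nonempty interior relative to $\mathrm{aff}D$ and $g$ is a polynomial, this implies $d\in M$. Thus $(S+M)\cap M^\perp$ is bounded, that is, $\mathrm{dist}(\cdot,M)$ is bounded on $S$.

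Now let $x\in D$ with $\mathrm{dist}(x,L)\le\sigma$. If $g(x)>\beta$, any point of $D\cap(x+L)\cap\rho B$ has a smaller value of $g$. If $g(x)\le\beta$, then $\mathrm{dist}(x,L)$ and $\mathrm{dist}(x,M)$ are bounded independently of $x$, and hence so is $\mathrm{dist}(x,L\cap M)$. Definition 1 for $D$ and $L\cap M$ then gives a point of $D\cap(x+L)$ with uniformly bounded norm and the same value of $g$. ■

Let $D$ be defined by linear inequalities and by polynomials that are quasi-convex on $\Re^n$. By Lemmas 4 and 5 and Remark 3, $D$ has bounded lifts. So Lemma 6 and Prop. 2 strengthen to (1) the existence theorem in [21, Sec. 5] for a quasi-convex polynomial objective with convex polynomial constraints.

## 5 Cubic Functions over Polyhedral Sets

A cubic that is bounded below on a polyhedral set can have disconnected level sets. We show that they are nevertheless unions of parallelepipeds whose edges have finitely many directions. First we need a uniform estimate along rays.

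**Lemma 7** Let $g$ be a cubic that is bounded below on a nonempty polyhedral set $X$, and let $d\in X_\infty$. There exists $\mu$ such that the first three derivatives of $t\mapsto g(x+td)$ are nonnegative whenever $x\in X$ and $t\ge\mu(1+\|x\|)$.

**Proof.** We may assume $g\ge0$ on $X=\{x\mid Gx\le b\}$. Define the polyhedral cone

$$\hat X=\{(x,\xi)\mid Gx\le\xi b,\ \xi\ge0\},$$

and let $\hat g$ be the cubic form with $\hat g(x,1)=g(x)$. The points with $\xi>0$ are dense in $\hat X$, so $\hat g\ge0$ on $\hat X$. Also $\hat d=(d,0)\in\hat X$. For $z\in\hat X$ and $t\ge0$ we can therefore write

$$0\le\hat g(z+t\hat d)=a_3t^3+a_2(z)t^2+a_1(z)t+a_0(z), \tag{7}$$

where $a_j$ is a form of degree $3-j$. It suffices to show that the three derivatives in $t$ are nonnegative for $t\ge\mu\|z\|$, and then to take $z=(x,1)$.

By (7), $a_3\ge0$. If $a_3>0$, the claim follows from $a_2(z)=O(\|z\|)$ and $a_1(z)=O(\|z\|^2)$.

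Suppose $a_3=0$. Then (7) shows that $a_2\ge0$ on $\hat X$, and that $a_1\ge0$ on the polyhedral cone $Z=\{z\in\hat X\mid a_2(z)=0\}$. For $z\in\hat X$, let $\bar z=P_Zz$. Then $\|\bar z\|\le\|z\|$, and Hoffman's bound gives $\|z-\bar z\|\le\kappa\,a_2(z)$. Since $a_1$ is a quadratic form, there is a constant $\kappa'$ such that

$$a_1(z)\ge a_1(\bar z)-\kappa'\|z\|\,\|z-\bar z\|\ge-\kappa\kappa'\|z\|\,a_2(z).$$

So the first derivative $2a_2(z)t+a_1(z)$ is nonnegative for $t\ge\kappa\kappa'\|z\|$. The second derivative is $2a_2(z)\ge0$, and the third is 0. ■

Call a set of the form $\Pi+E\,\Re^\ell_+$ a *monotone piece* for $g_1,...,g_k$ if

- $\Pi$ is a polytope and $E$ has $\ell\ge0$ linearly independent columns, and
- for each $u\in\Pi$ and each $i$, the function $y\mapsto g_i(u+Ey)$ is nondecreasing in every coordinate on $\Re^\ell_+$.

**Lemma 8** If $g_1,...,g_k$ are cubics that are bounded below on a polyhedral set $X\subseteq\Re^n$, then $X$ is a finite union of monotone pieces for $g_1,...,g_k$.

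**Proof.** We use induction on $n$, for all $k$ at once. The cases $n=0$ and $X=\emptyset$ are trivial.

Fix a unit vector $d\in X_\infty$. Let $\pi=P_{d^\perp}$ and $U=\pi X$, and let $\|\cdot\|_1$ be the 1-norm in some orthonormal basis of $d^\perp$. For $\mu>0$ define

$$\psi(u)=u+\mu(1+\|u\|_1)\,d,\qquad u\in U .$$

Each inequality defining $X$ is either unaffected by moving along $d$ or gains slack at a linear rate. So there is $c$ such that $u+c(1+\|u\|_1)d\in X$ for all $u\in U$. Apply Lemma 7 at these points. For $\mu$ large enough, we find that $\psi(u)\in X$ and

$$g_i(\psi(u)+sd)=\sum_{j=0}^3b_{ij}(u)\,s^j,\qquad\text{with}\quad b_{i1}(u),\,b_{i2}(u),\,b_{i3}(u)\ge0, \tag{8}$$

for all $u\in U$ and all $i$. Also $b_{i0}=g_i\circ\psi$ is bounded below on $U$.

Intersect $U$ with each closed orthant of $d^\perp$. On each of the resulting polyhedral sets $\psi$ is affine, so all the $b_{ij}$ are cubics that are bounded below there. By the induction hypothesis, each such set is a finite union of monotone pieces $\Pi+E\,\Re_+^\ell$ for all the $b_{ij}$.

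For one such piece, let $\Psi$ be the linear part of $\psi$ on the orthant in question. Then

$$\{\psi(u+Ey)+sd\mid u\in\Pi,\ y\ge0,\ s\ge0\}=\psi(\Pi)+[\,\Psi E\ \ d\,]\,\Re^{\ell+1}_+ .$$

This set lies in $X$. The columns of $[\,\Psi E\ \ d\,]$ are independent, since $\pi\Psi E=E$ and $\pi d=0$. By (8), $g_i(\psi(u+Ey)+sd)$ is nondecreasing in $s$. It is nondecreasing in $y$ because every $b_{ij}(u+Ey)$ is. So the set is a monotone piece for $g_1,...,g_k$.

These finitely many pieces cover all $x\in X$ with $d^Tx\ge\mu(1+\|\pi x\|_1)$. In particular, they cover all $x\in X$ with $\|x\|\ge2\mu$ for which $x/\|x\|$ lies in

$$O_d=\{e\mid d^Te-\mu\|\pi e\|_1>\tfrac12\},$$

which is an open neighborhood of $d$.

Finitely many sets $O_d$ cover the unit vectors of $X_\infty$. Their union contains $x/\|x\|$ for all $x\in X$ of sufficiently large norm. So finitely many monotone pieces cover $X$ outside a bounded set. The remainder lies in the intersection of $X$ with a box, which is a monotone piece with $\ell=0$. ■

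**Proposition 3** If $g$ is a cubic that is bounded below on a polyhedral set $X$, then $g+\delta_X$ is liftable.

**Proof.** Decompose $X$ by Lemma 8. For each piece $\Pi+E\,\Re^\ell_+$, take the sets

$$u+\{E\eta\mid0\le\eta\le y\},\qquad u\in\Pi,\quad y\in\Re^\ell_+ .$$

By Lemma 1(c) and (a), all these sets together form a family with bounded lifts. The set indexed by $(u,y)$ lies in $X$ and contains $x=u+Ey$, and $g\le g(x)$ on it. ■

By Remark 3, the minimum of finitely many such functions is liftable too. This covers continuous piecewise quadratic or cubic functions that are bounded below and have finitely many polyhedral pieces. It also covers the function that counts the nonzero entries of $x$. Combining Prop. 3 with Sec. 4 gives the following existence theorem.

**Proposition 4** Let $X$ be a polyhedral set. Suppose that each of $g_0,g_1,...,g_r$ is

(i) a cubic that is bounded below on $X$, or

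(ii) a polynomial that is quasi-convex and bounded below on $X$, or

(iii) a polynomial that is quasi-convex on $\Re^n$.

If the infimum of $g_0$ over $\{x\in X\mid g_i(x)\le0,\ i=1,...,r\}$ is finite, then it is attained.

**Proof.** Let $\gamma$ be the smaller of 0 and this infimum. Put $f_i=g_i+\delta_X$ in cases (i) and (ii), and $f_i=\max\{g_i,\gamma\}+\delta_X$ in case (iii). These functions are lsc. They are liftable by Prop. 3, Lemmas 4–6 and Remark 3. The resulting problem (P) is equivalent to the given one, so Prop. 2(b) applies. ■

Prop. 4 contains the attainment theorems of [2], [8] and [12], and allows their function classes to be mixed in the objective and the constraints. Both restrictions in (i) are needed.

- The degree cannot be raised, since $x_1^2+(x_1x_2-1)^2$ has no minimum on $\Re^2$.
- Boundedness below on the feasible set alone is not enough. Luo and Zhang [17] showed that $x_1^2-2x_1x_2+x_3x_4$ has a finite, unattained infimum subject to $x_1^2\le x_3$ and $x_2^2\le x_4$.

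Tseng and Ozdaglar asked whether the cubic theorem of [2] can be derived from [21, Prop. 1]. Lemma 8 shows that it can. Let $f=g+\delta_X$ be as in Prop. 3, and let $x^k\in X$ satisfy $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$. Consider a subsequence lying in one monotone piece, say $x^k=u^k+Ey^k$. Since $E$ has independent columns, $y^k/\|x^k\|\to\bar y\ge0$ with $E\bar y=d$. For large $k$ we have $y^k\ge\bar y$, and hence $f(x^k-d)\le f(x^k)$. There are finitely many pieces, so this holds for all large $k$ in the full sequence. Thus $f$ retracts strongly along $d$ in the sense of [21], and their result applies with $r=0$.

## 6 Further Applications

The results of this section use the nonexpansiveness of $P_K$.

Let $f_0,...,f_r$ be lsc and liftable, and let $K$ be as in Prop. 2. Suppose we place $N$ points $x^1,...,x^N$ so as to minimize an lsc nondecreasing function of the values $f_i(x^j)$ and the distances $\|x^j-x^l\|$. Projecting every point onto $K$ increases none of these quantities. So there is an optimal placement inside $K$, whatever $N$ and the cost function are. The same holds for a continuum of points. Noncoercive variational problems are usually treated through recession conditions on the whole functional, as in [5]. Here only finite-dimensional conditions on the $f_i$ are needed.

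**Proposition 5** Let $f_0,...,f_r$ be lsc and liftable, and let $K$ be as in Prop. 2. Let $\Omega\subset\Re^m$ be bounded and open, and let $1<q<\infty$. Let $\Phi:\Omega\times(-\infty,\infty]^{r+1}\to[0,\infty]$ be Borel, with each $\Phi(\omega,\cdot)$ lsc and nondecreasing in every argument. Define

$$J(u)=\int_\Omega\Big(\|\nabla u\|^q+\Phi\big(\omega,f_0(u),...,f_r(u)\big)\Big)\,d\omega,\qquad u\in W^{1,q}(\Omega;\Re^n),$$

where $\|\nabla u\|$ is the Frobenius norm. If $J\not\equiv\infty$, then $J$ has a global minimum that takes its values in $K$. The polytope $K$ does not depend on $\Omega$, $q$ or $\Phi$.

**Proof.** Since $P_K$ is nonexpansive, $P_K\circ u\in W^{1,q}$ and $\|\nabla(P_K\circ u)\|\le\|\nabla u\|$ almost everywhere. Together with (1), this gives $J(P_K\circ u)\le J(u)$.

So there is a minimizing sequence with values in $K$. It is bounded in $W^{1,q}$. By reflexivity and the local Rellich theorem, a subsequence converges weakly and almost everywhere to some $u$ with values in $K$. The gradient term of $J$ is weakly lsc. For each $\omega$, the function $x\mapsto\Phi(\omega,f_0(x),...,f_r(x))$ is lsc and nonnegative, so Fatou's lemma applies to the other term. Hence $u$ minimizes $J$. ■

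We turn to stationary points, under the following assumption.

**Assumption 2** The set $D$ is nonempty, closed and convex, $g:\Re^n\to\Re$ has a locally Lipschitz gradient, and $g+\delta_D$ is liftable.

For example, $g$ may be a cubic that is bounded below on a polyhedral set $X$, and $D$ may be the subset of $X$ cut out by finitely many convex polynomial inequalities. A point $x\in D$ is *stationary* on $D$ if $\nabla g(x)^T(y-x)\ge0$ for all $y\in D$.

We use the standard descent estimate. Let $Y$ be closed and convex, let $\nabla g$ be $\Lambda$-Lipschitz on $Y$, and let $0<\alpha\le1/\Lambda$. For $x\in Y$ and $x^+=P_Y(x-\alpha\nabla g(x))$,

$$g(x+s(x^+-x))\le g(x)-\frac{s}{2\alpha}\|x^+-x\|^2\qquad\forall\,s\in[0,1]. \tag{9}$$

**Proposition 6** Under Assumption 2, let $x^0,x^1\in D$. Let $c$ be the infimum, over continuous paths in $D$ from $x^0$ to $x^1$, of the maximum of $g$ on the path. If $c>\max\{g(x^0),g(x^1)\}$, then $g$ has a stationary point on $D$ with value $c$.

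**Proof.** Apply Prop. 2 to $g+\delta_D$, with $K$ containing $x^0$ and $x^1$, and put $Y=D\cap K$. Composing a path with $P_K$ moves it into $Y$ without increasing $g$. So $c$ is unchanged if only paths in $Y$ are allowed.

Every point $x$ that is stationary on $Y$ is stationary on $D$. Indeed, for $y\in D$ and $s\in(0,1]$, let $x_s=x+s(y-x)$. Then $P_Kx_s\in Y$ and $\|P_Kx_s-x\|\le s\|y-x\|$, so

$$g(x_s)\ge g(P_Kx_s)=g(x)+\nabla g(x)^T(P_Kx_s-x)+o(s)\ge g(x)+o(s).$$

Hence $\nabla g(x)^T(y-x)\ge0$.

Suppose that no stationary point on $Y$ has value $c$. Let $T(x)=x^+$ be the continuous map in (9). Then $g(T(x))<c$ for all $x\in Y$ with $g(x)\le c$. Since $Y$ is compact, there is $\epsilon>0$ such that the same holds for all $x\in Y$ with $g(x)\le c+\epsilon$.

Take a path in $Y$ from $x^0$ to $x^1$ on which $g\le c+\epsilon$. Apply $T$ to it, and attach the segments $[x^0,T(x^0)]$ and $[T(x^1),x^1]$. By (9), $g<c$ on the whole new path. This contradicts the definition of $c$. ■

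Finally, we consider gradient projection. For a quadratic that is bounded below on a polyhedral set, Luo and Tseng [16] proved linear convergence without assuming bounded level sets. For general semialgebraic data, the convergence theory of [3] assumes that the iterates are bounded. Prop. 2 supplies that bound under Assumption 2.

**Proposition 7** Suppose that Assumption 2 holds and that $g$ and $D$ are semialgebraic. For each bounded set $S\subseteq D$ there is $\bar\alpha>0$ such that, for all $x^0\in S$ and $\alpha\in(0,\bar\alpha]$, the sequence

$$x^{k+1}=P_D(x^k-\alpha\nabla g(x^k))$$

converges to a stationary point of $g$ on $D$.

**Proof.** Apply Prop. 2 to $f=g+\delta_D$, with $a\ge2$ and $S\subseteq aB$. Let $\Lambda>0$ be a Lipschitz constant of $\nabla g$ on $K$. Choose $\bar\alpha\le1/\Lambda$ such that $\bar\alpha\|\nabla g\|\le1$ on $K$.

Let $x\in D\cap K$ and $y=x-\alpha\nabla g(x)$. We claim that $y\in K$. Otherwise the segment $[x,y]$ leaves the polytope $K$ at a point $x'$, through a facet whose unit outer normal $w$ satisfies $w^T\nabla g(x)<0$. Put $v=x-x'-w$. Then $\|v\|\le2$ and

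$$P_{K+v}\,x=v+P_K(x'+w)=v+x'=x-w .$$

By Prop. 2(a), $g$ is nonincreasing from $x$ to $x-w$. So $w^T\nabla g(x)\ge0$, a contradiction.

Since $P_K(D)\subseteq D$, Remark 4 applied to $\delta_D$ gives $P_Dy\in K$. Hence all iterates lie in the compact set $Y=D\cap K$, and $x^{k+1}=P_Y(x^k-\alpha\nabla g(x^k))$. By (9),

$$f(x^{k+1})\le f(x^k)-\frac1{2\alpha}\|x^{k+1}-x^k\|^2 .$$

Moreover, the vector $(x^k-x^{k+1})/\alpha+\nabla g(x^{k+1})-\nabla g(x^k)$ belongs to $\nabla g(x^{k+1})+N_D(x^{k+1})=\partial f(x^{k+1})$. Its norm is at most $(\Lambda+1/\alpha)\|x^{k+1}-x^k\|$.

For a proper lsc semialgebraic $f$, a sequence satisfying these two estimates converges to a point $x^*$ with $0\in\partial f(x^*)$, provided it has a convergent subsequence along which $f$ tends to its value at the limit [3, Thm. 2.9]. This last condition holds because $Y$ is compact and $f$ is continuous on $Y$. ■
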